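# A Short Proof of Logarithmic Regret for Quantum Online Exp-concave Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Liu, Liu, Li and Lui (2024) showed that a quantum player facing exp-concave losses in dimension $n$ can achieve $O(n\log T)$ regret over $T$ rounds with $O(1)$ zeroth-order queries per round. We give a short, self-contained proof with their parameters and their success probability. Parseval's identity bounds the mean squared error of the quantum gradient estimator directly by difference quotients of the loss. This replaces the ideal state, the phase estimation tail bound and the trace distance estimate of the earlier proof. One application of Markov's inequality then handles all coordinates and all rounds. The same lemma covers non-smooth losses.

## 1. Introduction

Online convex optimization is a game of $T$ rounds on a closed convex set $\mathcal K\subseteq\mathbb R^n$. In round $t$ the player commits to $x_t\in\mathcal K$, and an adversary answers with a convex loss $f_t$. Performance is measured by the *regret*

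$$R(T)=\sum_{t=1}^T f_t(x_t)-\min_{y\in\mathcal K}\sum_{t=1}^T f_t(y).$$

We are concerned with the following class of losses, which arises in regression and portfolio selection.

**Definition 1 (Exp-concave functions).** For $\alpha>0$, a function $f$ on a convex set is $\alpha$-*exp-concave* if $e^{-\alpha f}$ is concave.

With exact gradients, the online Newton step of Hazan, Agarwal and Kale (2007) has regret $O(n\log T)$ on such losses. He et al. (2024) obtained the same rate from a constant number of quantum function evaluations per round, by feeding the online Newton step with Jordan's (2005) gradient estimator. Our purpose is to simplify the proof of their theorem.

**Problem Setting.** After playing $x_t$, the player may query the oracle $Q_{f_t}:|x\rangle|q\rangle\mapsto|x\rangle|q+f_t(x)\rangle$ in superposition. The adversary is completely adaptive: $f_t$ may depend on the whole history, including $x_t$. The set $\mathcal K$ has diameter at most $D$. The losses are $\alpha$-exp-concave and $G$-Lipschitz. Except in Section 5, they are also $\beta$-smooth, meaning that $\nabla f_t$ is $\beta$-Lipschitz.

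We adopt two conventions implicit in He et al. (2024). The oracle represents points and values exactly. The assumptions on $f_t$ hold on an open convex set that contains $\mathcal K$ and the small cube around $x_t$ in which queries are made.

**Contribution.**

- We bound the mean squared error of Jordan's estimator by a single Fourier identity (Lemma 1). The bound needs no regularity of the function.
- We combine it with a deterministic regret inequality (Lemma 2) to prove the main theorem of He et al. (2024), with explicit constants (Theorem 1). The same bound holds in expectation. Table 1 compares the two proofs.
- We obtain their non-smooth theorem from the same argument, without Hessians or mollifiers (Theorem 2).

*Table 1. Ingredients of the two proofs.*

| Step | He et al. (2024) | This work |
|---|---|---|
| Measurement error | Ideal state, cited phase estimation tail bound, Taylor remainder, trace distance | Parseval's identity |
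| Failure probability | Union bounds over coordinates and over rounds | One Markov inequality |
| Inexact exp-concavity | Hölder estimates for rank-one matrices | One scalar identity |
| Determinant bound | Depends on the estimation errors | Holds for every outcome |

Section 2 fixes notation. Section 3 describes the algorithm, and Section 4 gives the regret bound. Section 5 treats non-smooth losses, and Section 6 concludes. Appendix A discusses related work. The entire proof of the main theorem is in Appendices B.1–B.3.

## 2. Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the standard basis vectors and $\mathbf 1$ for the all-ones vector. Logarithms are natural. For a positive definite matrix $A$, let $\|x\|_A^2=x^{\mathrm T}Ax$, and let $P^{A}_{\mathcal K}$ be the projection onto $\mathcal K$ in this norm. This projection does not increase the $\|\cdot\|_A$-distance to any point of $\mathcal K$.

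### 2.2 Basic Concepts and Frameworks

Let $N,M\ge2$ be powers of two. We use two standard quantum operations.

*Phase kickback.* Adding an integer $k$ modulo $M$ to a register in the state $M^{-1/2}\sum_{a=0}^{M-1}e^{-2\pi i a/M}|a\rangle$ multiplies that state by $e^{2\pi ik/M}$.

*Fourier measurement.* Take a state $\sum_u\phi(u)|u\rangle$, where $u\in\{0,\dots,N-1\}^n$. Apply the inverse quantum Fourier transform to each of the $n$ registers and measure. Read the result modulo $N$ as a vector $m\in\{-N/2,\dots,N/2-1\}^n$. The outcome $m$ has probability $|\hat\phi(m)|^2$, where

$$\hat\phi(m)=N^{-n/2}\sum_u\phi(u)\,e^{-2\pi i\,m^{\mathrm T}u/N}.$$

The map $\phi\mapsto\hat\phi$ is unitary, which is Parseval's identity.

## 3. Quantum Online Quasi-Newton Method

We analyze the following method, which is Algorithm 2 of He et al. (2024) with the normalization explained below.

> **Algorithm 1: Quantum online quasi-Newton method**
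>
> **Input:** $\eta,\epsilon>0$, side lengths $r_t>0$, and powers of two $N_t,M\ge2$.
>
> Choose any $x_1\in\mathcal K$ and set $A_0=\epsilon I$. For $t=1,\dots,T$:
>
> 1. Play $x_t$ and receive $Q_{f_t}$.
> 2. Put $N=N_t$ and $h=r_t/N$. For $u\in\{0,\dots,N-1\}^n$, define
> $$w(u)=x_t+h\Big(u-\frac N2\mathbf 1\Big),\qquad F(u)=\frac{f_t(w(u))-f_t(x_t)}{4Gh},$$
> and let $k(u)$ be an integer nearest to $MF(u)$.
> 3. Starting from the uniform superposition over $u$, compute $k(u)$, apply phase kickback and uncompute. The amplitudes are now $\phi(u)=N^{-n/2}e^{2\pi i k(u)/M}$.
> 4. Perform the Fourier measurement to obtain $m$, and set $\tilde g_t=4Gm/N$.
> 5. Set $A_t=A_{t-1}+\tilde g_t\tilde g_t^{\mathrm T}$ and $x_{t+1}=P^{A_t}_{\mathcal K}\big(x_t-\eta^{-1}A_t^{-1}\tilde g_t\big)$.

Each round costs four queries, two for computing $k(u)$ and two for uncomputing it. Every outcome satisfies $\tilde g_t\in[-2G,2G]^n$.

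We have written the kickback state and the signed readout in their standard forms. We also use $4G$ in Steps 2 and 4, where He et al. print $2G$. Some margin is needed there, because with $2G$ the linear functions of slopes $G$ and $-G$ produce the same state. One may instead keep their scaling and supply the valid Lipschitz bound $2G$ as input. Our proof covers that choice too (see the end of Appendix B.3).

The following lemma is all that we need to know about the quantum circuit.

**Lemma 1.** *Fix a round, a coordinate $j$ and a vector $g$ with $\|g\|\le G$. Run Steps 2–4 on an arbitrary real function $f$, and call the output $\tilde g$. Define*

$$\Delta_j(u)=\frac{f(w(u)+he_j)-f(w(u))}{h},\qquad \sigma_j^2=N^{-n}\sum_{u:\,u_j<N-1}\big(\Delta_j(u)-g_j\big)^2 .$$

*Then*

$$\mathbb E(\tilde g_j-g_j)^2\le\frac{18G^2}{N}+23\sigma_j^2+\Big(\frac{6\pi G}{M}\Big)^2. \tag{1}$$

The proof is in Appendix B.1. The three terms account for one face of the grid, the variation of the slope, and rounding.

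The rigorous analyses of Jordan's estimator known to us compare $\phi$ with the plane wave of a linear function, and then bound the tails of that wave's Fourier transform (Bulger, 2005; Gilyén et al., 2019; Chakrabarti et al., 2020; He et al., 2022, 2024). We compare $\phi$ with its own translate by one grid step. This gives a second moment without computing the probability of any outcome.

## 4. Parameters Selection and Regret Analysis

We first bound the regret for an arbitrary sequence of estimates. The argument is that of Hazan et al. (2007), with one added identity to account for the errors.

**Lemma 2.** *Let $0<\eta\le\min\{\frac1{8GD},\frac\alpha2\}$ and $\epsilon=\frac1{\eta^2D^2}$. For any vectors $\tilde g_t\in[-2G,2G]^n$ used in Step 5,*

$$R(T)\le\frac{1+n\log(1+T/16)}{2\eta}+DG\,(1+\log T+Z),\qquad Z=\sum_{t=1}^T\frac{t\,\|\tilde g_t-\nabla f_t(x_t)\|^2}{G^2}.$$

The proof is in Appendix B.2. Only the random variable $Z$ remains to be controlled, and Lemma 1 bounds its mean.

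We use the parameters of He et al. (2024):

$$\eta=\min\Big\{\frac1{8GD},\frac\alpha2\Big\},\qquad \epsilon=\frac1{\eta^2D^2},\qquad r_t=\frac{\rho G}{\pi n^3(n/\rho+1)\beta t}. \tag{2}$$

Their register sizes, rounded up, make $N_t$ and $M$ the least powers of two, at least $2$, such that

$$N_t\ge\frac{n(n+\rho)t}{4\rho},\qquad M\ge\frac{8\pi n}{\rho}. \tag{3}$$

Their success probability $1-T\rho$ is negative for $\rho>1/T$, so nothing is lost by assuming $\rho\le1/T$.

**Theorem 1.** *Let $T\ge2$ and $0<\rho\le1/T$. Algorithm 1 with parameters (2) and (3) makes four queries per round. Against any completely adaptive adversary, with probability greater than $1-T\rho/n\ge1-T\rho$,*

$$R(T)\le\max\Big\{4DG,\frac1\alpha\Big\}\Big(1+n\log\Big(1+\frac T{16}\Big)\Big)+DG\,(81+\log T).$$

*In particular, $R(T)=O\big((DG+\frac1\alpha)\,n\log(T+\log T)\big)$ on this event. The same bound holds for $\mathbb E R(T)$.*

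The proof is in Appendix B.3. With $\rho=\delta/T$, the grid and phase registers occupy $O(n\log(nT/\delta))$ qubits, as in He et al. (2024).

## 5. Extension to Non-smooth Loss Functions

For non-smooth losses, He et al. (2024) center the grid at a random point. In round $t$, draw $z_t$ uniformly from the cube $x_t+[-r_t',r_t']^n$, and use $z_t$ in place of $x_t$ in Step 2. Keep $\eta,\epsilon,N_t,M$ as above. For $\lambda>0$ and $0<p\le1$, set

$$r_t'=\frac{\lambda}{t\sqrt n},\qquad r_t=\frac{\lambda\rho p}{\pi n^{9/2}(n/\rho+1)t^2}. \tag{4}$$

We assume that $f_t$ is $\alpha$-exp-concave and $G$-Lipschitz on an open convex set containing $\mathcal K+[-2r_t',2r_t']^n$.

**Theorem 2.** *Let $T\ge 2$ and $0<\rho\le1/T$. The modified algorithm makes four queries per round. With probability greater than $1-T\rho/n$, and also in expectation,*

$$R(T)\le\max\Big\{4DG,\frac1\alpha\Big\}\Big(1+n\log\Big(1+\frac T{16}\Big)\Big)+DG\,(151+\log T)+3\lambda G\,(1+\log T).$$

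The proof is in Appendix B.4. The choice $\lambda=1$ gives the parameters of He et al., whose proof also incurs a term of order $G\log T$. Any $\lambda\le D$ gives regret $O((DG+\frac1\alpha)n\log T)$.

## 6. Conclusion and Discussion

The regret of the quantum online quasi-Newton method is controlled by a weighted sum of squared gradient errors, and Parseval's identity bounds the mean of that sum. A second moment carries less information than the phase estimation tail bound: it sees errors of size $G/\sqrt N$, while the typical error for a linear function is of size $G/N$. This costs nothing here, because we spend the failure probability once for the whole game. Lemma 1 makes no reference to convexity or to the update rule, so it may also shorten other analyses based on Jordan's estimator.

## Appendix A. Extended Related Works

### A.1 Online Convex Optimization

The algorithm, its parameters and the two regret theorems are due to He et al. (2024), who build on the quantum online subgradient method of He et al. (2022). The scalar bound (7) and the telescoping argument for (9) below are from Hazan et al. (2007). We include their proofs for completeness.

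### A.2 Quantum Gradient Estimation

Jordan (2005) estimated the variance of his algorithm on quadratic functions by a stationary phase approximation. Lemma 1 can be read as a rigorous counterpart of that calculation for arbitrary functions.

The identity behind Lemma 1 is familiar in other settings. Measuring a phase error $\theta$ by $4\sin^2(\theta/2)$, and expressing the mean of this cost through a shift operator, is standard in optimal phase estimation (Holevo, 1982; van Dam et al., 2007). On the Boolean cube, the same computation gives the Fourier formula for influences (Kahn et al., 1988). Our contribution is to apply it to the nonlinear phase state of Jordan's algorithm and to show that it suffices for the regret theorem.

Random centering for non-smooth convex functions comes from Lee et al. (2018). It was brought to the quantum setting by Chakrabarti et al. (2020) and van Apeldoorn et al. (2020). The averaging of second differences in Appendix B.4 adapts Lemmas 10 and 11 of the latter paper.

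## Appendix B. Proof Details

### B.1 Proof of Lemma 1

Put $\chi(a)=e^{2\pi ia/(4G)}$, so that $\chi(\tilde g_j)=e^{2\pi im_j/N}$. The Fourier transform of $u\mapsto\phi(u+e_j)$, with addition modulo $N$, is $e^{2\pi im_j/N}\hat\phi(m)$. Parseval's identity therefore gives

$$\mathbb E\,|\chi(\tilde g_j)-\chi(g_j)|^2=\sum_m\big|\big(e^{2\pi im_j/N}-\chi(g_j)\big)\hat\phi(m)\big|^2=\sum_u\big|\phi(u+e_j)-\chi(g_j)\phi(u)\big|^2. \tag{5}$$

On the left, $|\tilde g_j-g_j|\le3G$. By concavity of the sine on $[0,3\pi/4]$,

$$|\chi(\tilde g_j)-\chi(g_j)|=2\sin\frac{\pi|\tilde g_j-g_j|}{4G}\ge\frac{\sqrt2}{3G}\,|\tilde g_j-g_j|.$$

On the right, the $N^{n-1}$ terms with $u_j=N-1$ are each at most $4N^{-n}$. For every other $u$, we have $F(u+e_j)-F(u)=\Delta_j(u)/(4G)$, and rounding changes this difference by at most $1/M$. Since $|e^{i\theta}-e^{i\theta'}|\le|\theta-\theta'|$, the corresponding term is at most

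$$N^{-n}\Big(\frac{\pi|\Delta_j(u)-g_j|}{2G}+\frac{2\pi}M\Big)^2.$$

Substituting these bounds in (5) and using $(a+b)^2\le2a^2+2b^2$, we obtain

$$\frac{2}{9G^2}\,\mathbb E(\tilde g_j-g_j)^2\le\frac4N+\frac{\pi^2\sigma_j^2}{2G^2}+\frac{8\pi^2}{M^2}. \tag{6}$$

This implies (1), because $9\pi^2/4<23$. ∎

### B.2 Proof of Lemma 2

Fix $y\in\mathcal K$ and write

$$g_t=\nabla f_t(x_t),\qquad a_t=g_t^{\mathrm T}(x_t-y),\qquad s_t=\tilde g_t^{\mathrm T}(x_t-y),\qquad \xi_t=\|\tilde g_t-g_t\|/G.$$

Then $|\eta a_t|\le1/8$ and $|a_t-s_t|\le DG\xi_t$.

*One round.* Since $2\eta\le\alpha$, the function $e^{-2\eta f_t}=(e^{-\alpha f_t})^{2\eta/\alpha}$ is concave. Its tangent at $x_t$ gives $e^{-2\eta f_t(y)}\le e^{-2\eta f_t(x_t)}(1+2\eta a_t)$. Using $\log(1+v)\le v-v^2/4$ for $|v|<1$, we get

$$f_t(x_t)-f_t(y)\le\frac{\log(1+2\eta a_t)}{2\eta}\le a_t-\frac\eta2a_t^2. \tag{7}$$

The cost of replacing $a_t$ by $s_t$ is

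$$\begin{aligned}\Big(a_t-\frac\eta2a_t^2\Big)-\Big(s_t-\frac\eta2s_t^2\Big)&=(1-\eta a_t)(a_t-s_t)+\frac\eta2(a_t-s_t)^2\\&\le DG\Big(\frac98\xi_t+\frac1{16}\xi_t^2\Big)\le DG\Big(\frac1t+t\xi_t^2\Big),\end{aligned} \tag{8}$$

where the last step uses $2\xi_t\le1/t+t\xi_t^2$.

*Telescoping.* Let $q_t=\tilde g_t^{\mathrm T}A_t^{-1}\tilde g_t$. The projection property and $A_t=A_{t-1}+\tilde g_t\tilde g_t^{\mathrm T}$ give

$$\|x_{t+1}-y\|_{A_t}^2\le\|x_t-y\|_{A_{t-1}}^2+s_t^2-\frac{2s_t}{\eta}+\frac{q_t}{\eta^2}.$$

Also $\det A_{t-1}=\det(A_t-\tilde g_t\tilde g_t^{\mathrm T})=(1-q_t)\det A_t$, so $q_t\le\log(\det A_t/\det A_{t-1})$. Every diagonal entry of $A_T$ is at most $\epsilon+4G^2T\le\epsilon(1+T/16)$, and $\det A_T\le(\operatorname{tr}A_T/n)^n$. Multiplying the last display by $\eta/2$ and summing over $t$ thus yields

$$\sum_{t=1}^T\Big(s_t-\frac\eta2s_t^2\Big)\le\frac{\eta\epsilon D^2}2+\frac1{2\eta}\log\frac{\det A_T}{\det A_0}\le\frac{1+n\log(1+T/16)}{2\eta}. \tag{9}$$

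Now sum (7) and (8) over $t$ and apply (9). Since $\sum_t1/t\le1+\log T$, $\sum_t t\xi_t^2=Z$ and $y$ was arbitrary, the lemma follows. ∎

### B.3 Proof of Theorem 1

Condition on the history up to and including the choice of $f_t$, and apply Lemma 1 with $g=\nabla f_t(x_t)$. By the mean value theorem, $\Delta_j(u)$ equals $\partial_jf_t$ at a point within distance $\sqrt n\,r_t/2$ of $x_t$. By (2), $r_t\le\rho G/(\beta n^{3/2})$, so smoothness gives $\sigma_j\le G\rho/(2n)$. From (1), (3) and $\rho\le1/T\le1/t$,

$$\mathbb E(\tilde g_j-g_j)^2\le\frac{72G^2\rho}{n^2t}+\Big(\frac{23}4+\frac9{16}\Big)\frac{G^2\rho^2}{n^2}\le\frac{79G^2\rho}{n^2t}. \tag{10}$$

Multiply by $t/G^2$, remove the conditioning, and sum over $j$ and $t$. This gives $\mathbb EZ\le79T\rho/n$. By Markov's inequality,

$$\Pr[Z\ge80]<T\rho/n.$$

Lemma 2 holds for every realization of the game, so the high-probability bound follows. The bound in expectation follows from $\mathbb EZ\le80$. ∎

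We used (2) only through the hypotheses of Lemma 2 and the inequality $r_t\le\rho G/(\beta n^{3/2})$. Both remain true if $G$ is replaced by $2G$ in (2). Hence the proof also applies to the scaling of He et al. run with the Lipschitz bound $2G$. The only change in the conclusion is that $4DG$ becomes $8DG$.

### B.4 Proof of Theorem 2

Condition on the history through the choice of $f_t$, and drop the index $t$. A convex function is differentiable almost everywhere, so $g=\nabla f(z)$ exists almost surely, and $\|g\|\le G$. Two steps of the preceding proof change.

*The bound on $\sigma_j$.* The function $B(v)=f(z+v)-f(z)-g^{\mathrm T}v$ is convex and nonnegative. Fix $v$ with $\|v\|_\infty\le3r/2$, and put $H(\zeta)=f(\zeta+v)-f(\zeta)$. Then

$$B(v)\le B(v)+B(-v)=H(z)-H(z-v).$$

We have $|H|\le G\|v\|$. The points $z$ and $z-v$ are uniform on two cubes that share all but at most a fraction $\|v\|_1/(2r')$ of their volume. Hence

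$$\mathbb E_zB(v)\le\frac{G\|v\|\,\|v\|_1}{r'}\le\frac{9Gn^{3/2}r^2}{4r'}.$$

Now take $v=h(u-\frac N2\mathbf 1)$, so that $\|v\|_\infty\le r/2$. The quantity $\Delta_j(u)-g_j$ equals $(B(v+he_j)-B(v))/h$. By convexity and $h\le r$, it lies between $(B(v)-B(v-re_j))/r$ and $(B(v+re_j)-B(v))/r$. Therefore

$$|\Delta_j(u)-g_j|\le\frac{B(v+re_j)+B(v-re_j)}r.$$

The left side is also at most $2G$. By (4), $r/r'\le\rho^2/(\pi n^5)$, so

$$\mathbb E_z\sigma_j^2\le9G^2n^{3/2}\,\frac r{r'}\le\frac{3G^2\rho^2}{n^2}.$$

Apply Lemma 1 for each $z$ and average. This gives (10) with $69$ in place of $23/4$, and thus with $142$ in place of $79$. Define $Z$ using $\nabla f_t(z_t)$ in place of $\nabla f_t(x_t)$. Then $\mathbb EZ\le142T\rho/n$ and $\Pr[Z\ge150]<T\rho/n$.

*Inequality (7).* Let $a=g^{\mathrm T}(x-y)$ and $d=G\|z-x\|\le\lambda G/t$. We use Lipschitz continuity, the tangent inequality at $z$, and then concavity of the logarithm together with $1+2\eta a\ge3/4$:

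$$f(x)-f(y)\le d+\frac{\log(1+2\eta a+2\eta d)}{2\eta}\le\frac{\log(1+2\eta a)}{2\eta}+\frac73d\le a-\frac\eta2a^2+\frac{3\lambda G}t.$$

Inequalities (8) and (9) are unchanged. So Lemma 2 holds with the new $Z$ and the additional term $3\lambda G(1+\log T)$, which proves the theorem. ∎
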